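# How random can the clock of a stochastic approximation procedure be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Melnikov and Valkeila proved four central limit theorems for Robbins–Monro procedures driven by an increasing process, the clock, assuming that the clock is deterministic. We determine how far this assumption can be weakened. We consider predictable clocks with bounded jumps, noises with a Bernstein-type exponential bound and a constant limiting variance, and regression functions which lie in a sector and have a quadratic remainder at the root. For each of the four theorems we give a condition on the law of the clock which is necessary and sufficient for the conclusion to hold with every such noise. The condition says that the value of the clock can be forecast, and that a discounted sum of square roots of conditional informations is small. Clocks with stationary ergodic increments and finite mean satisfy it. For some other clocks it holds exactly when the gain constant exceeds a critical value. The same criterion decides when the law of the bracket alone guarantees the self-normalized central limit theorem for these martingales.

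**keywords:** stochastic approximation, random time change, Anscombe's theorem, self-normalized martingales, causal couplings

**AMS-classification:** 62L20, 60F05, 60G44

## 1 Introduction

**1.** Let $x^\star$ be the root of the equation $R(x)=0$, where the real function $R$ is observed with errors. Melnikov and Valkeila [11] study the Robbins–Monro method in the form

$$\theta_t=\theta_0-\int_0^t\gamma_sR(\theta_{s-})\,da_s-\int_0^t\gamma_s\,dm_s,\qquad \gamma=\alpha(1+a_-)^{-r},\tag{1.1}$$

together with the average $\bar\theta_t=(1+a_t)^{-1}\int_0^t\theta_s\,da_s$. Here $\alpha>0$, $0<r\le1$, and the noise $m$ is a locally square integrable martingale. The predictable increasing process $a$ measures the amount of data collected. We call it the *clock*.

The convergence theorems of [11] allow a random clock. The four theorems on asymptotic normality (Theorems 3.1, 3.2, 4.2 and 4.3 there) do not. Some restriction is needed, since the clock may pause whenever the error is large. Often the law of the clock is known while its dependence on the noise is not. So we ask: *which laws of the clock guarantee asymptotic normality, whatever this dependence is?*

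Theorem 2.1 answers the question under the assumptions of subsection 2.1. On a suitable time scale the procedure forgets its past at an exponential rate $\lambda$. Two things are required.

- The value of the clock can be forecast, with vanishing error, any fixed number of units ahead.
- If $I(j)$ is the information about this value which is still missing $j$ units ahead, then the series $\sum_je^{-\lambda j}\sqrt{I(j)}$ has uniformly small tails.

In the third section we prove that these conditions are sufficient. In the fourth section we take an arbitrary clock which violates one of them and construct a noise for which normality fails. The fifth section contains applications. The pathwise linearization of (1.1) is carried out in the appendix.

**2.** The classical results on random sample sizes require that $a_t$, divided by a deterministic function, converges in probability to a positive limit. They are due to Anscombe [3], Rényi [13] and Blum, Hanson and Rosenblatt [6]. The martingale central limit theorem with random norming [7, Chapter 3] has a hypothesis of the same kind on the bracket. Lazrieva, Sharia and Toronjadze [10] treat semimartingale procedures with random coefficients and reduce the normalized error to a self-normalized martingale.

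In the notation below the classical hypothesis reads $T_t-b_t\xrightarrow{P}\zeta$ with deterministic $b_t$. It is strictly stronger than our criterion (Examples 5.1 and 5.2). Aldous [1] characterized the *sequences* whose limit law survives all random indices of Anscombe's type. We characterize the *indices*, and we know of no earlier necessary and sufficient condition of this kind. The different question of random preconditioners with a deterministic clock is studied in [2].

Several tools come from elsewhere. Bounding a selection effect by the square root of an information is the idea of Russo and Zou [14], and a multiscale version appears in [4]. Our constructions are causal couplings with a prescribed marginal; for a single stopping time with a given law such couplings are studied in [5]. The treatment of the average in the appendix follows Polyak and Juditsky [12].

## 2 The criterion

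### 2.1 Clocks and noises

A *clock* is a finite, right-continuous, nondecreasing process $a$ with $a_0=0$ and $a_\infty=\infty$, whose jumps are bounded by a constant. This covers both discrete and continuous time. Put $A=1+a$.

Fix $\sigma>0$. A *model* for the clock is a stochastic basis $(\Omega,F,\mathbf F,P)$ carrying a predictable process with the law of $a$, again denoted by $a$, and a locally square integrable martingale $m$ with $m_0=0$, such that

**M.1** $\langle m,m\rangle_t=\int_0^t\sigma_s^2\,da_s$, where $\sigma_s^2$ is bounded by a constant and $\sigma_t^2\to\sigma^2$ a.s.

**M.2** For some constants $c_0,z_0>0$ the process $\exp(zm_t-c_0z^2a_t)$ is a supermartingale whenever $|z|\le z_0$.

Condition **M.2** follows from **M.1** if $m$ has bounded jumps. In discrete time it holds if the errors have a bounded conditional exponential moment. We use it in place of the Lindeberg condition of [11].

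On the regression function we assume

**R** $R$ is locally Lipschitz, $0<\underline\beta\le R(x)/(x-x^\star)\le\overline\beta<\infty$ for $x\ne x^\star$, and $R(x)=\beta(x-x^\star)+O((x-x^\star)^2)$ as $x\to x^\star$.

Then (1.1) has a unique strong solution. The letters $c,C$ denote positive constants which may change from line to line.

### 2.2 Conditions on the clock

**1.** Fix an exponent $0<\kappa\le1$ and put

$$v(x)=\int_1^xy^{-\kappa}dy,\qquad T_t=v(A_t),\qquad N_t=\lfloor T_t\rfloor,\qquad \tau_s=\inf\{t:T_t\ge s\}.$$

For $k=0,1,\dots$ let $\mathcal A_k=\sigma(a_{u\wedge\tau_k}:u\ge0)$. This is the history of the clock alone, up to the level $k$. Note that $T_t\wedge k$ is $\mathcal A_k$-measurable. Put

$$p_t(k,n)=P(N_t=n\mid\mathcal A_k),\qquad I_t(j)=-\log p_t(N_t-j,N_t)\quad(0\le j\le N_t),$$

and $I_t(j)=0$ for $j>N_t$. For $\lambda>0$ consider the following two conditions. They depend only on the law of $a$.

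**A.1** For every integer $L\ge1$,
$$\lim_{t\to\infty}\ \sum_{k\ge0}E\,\mathrm{Var}\big(T_t\wedge(k+L)\mid\mathcal A_k\big)=0.$$

**A.2** For every $\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_{t\to\infty}P\Big(\sum_{j\ge L}e^{-\lambda j}\sqrt{I_t(j)}>\varepsilon\Big)=0.$$

We study five statistics. The first four are those of [11].

| | statistic | range | limit variance | $\kappa$ | $\lambda$ |
|---|---|---|---|---|---|
| (a) | $A_t^{1/2}(\theta_t-x^\star)$ | $r=1,\ \alpha\beta>\frac12$ | $\frac{\alpha^2\sigma^2}{2\alpha\beta-1}$ | $1$ | $\alpha\beta-\frac12$ |
| (b) | $A_t^{r/2}(\theta_t-x^\star)$ | $0<r<1$ | $\frac{\alpha\sigma^2}{2\beta}$ | $r$ | $\alpha\beta$ |
| (c) | $A_t^{1/2}(\bar\theta_t-x^\star)$ | $r=1,\ \frac12<\alpha\beta<1$ | $\frac{2\alpha\sigma^2}{\beta(2\alpha\beta-1)}$ | $1$ | $\alpha\beta-\frac12$ |
| (d) | $A_t^{1/2}(\bar\theta_t-x^\star)$ | $\frac12<r<1$ | $\sigma^2/\beta^2$ | $1$ | $\frac12$ |
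| (e) | $A_t^{-1/2}m_t$ | | $\sigma^2$ | $1$ | $\frac12$ |

**Theorem 2.1** *Let $a$ be a clock and assume* **R**. *Fix a row of the table, with its values of $\kappa$ and $\lambda$.*

*(i) If* **A.1** *and* **A.2** *hold, then in every model for the clock the statistic converges in distribution to the centred normal law with the stated variance.*

*(ii) If* **A.1** *or* **A.2** *fails, then there is a model for the clock in which the statistic does not converge to any symmetric law. In this model $\langle m,m\rangle=\sigma^2a$, and $\exp(zm-z^2\sigma^2a/2)$ is a local martingale for all real $z$. The noise is continuous if the clock is, and it depends on $R$ only through $\beta$.*

**Remark 2.1** The conditions are necessary for normality in *all* models, not in a given one. For example, if $m_t=\sigma W_{a_t}$ with a Wiener process $W$ independent of $a$, then (e) is asymptotically normal for every clock.

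**2.** We need two lemmas about the conditions. We often omit the index $t$.

**Lemma 2.1** *Condition* **A.1** *holds if and only if for every $L$ there are finite $(\mathcal A_k)$-stopping times $\nu_t$ and $\mathcal A_{\nu_t}$-measurable variables $\hat T_t$ such that*

$$\hat T_t-T_t\xrightarrow{P}0,\qquad P(\nu_t\le T_t-L)\to1.\tag{2.1}$$

**Proof** Assume **A.1**. Put $H=L+3$ and $\mu_k=E(T\wedge(k+H)\mid\mathcal A_k)$. Then $\delta=\sup_k|T\wedge(k+H)-\mu_k|$ tends to zero in $L^2$. Let
$$\nu=\min\{k:\mu_k\le k+L+2\},\qquad \hat T=\mu_\nu.$$
The time $\nu$ is finite, since $\mu_k=T$ on $\{T<k\}$. On $\{\delta<\frac12,\ T\ge H\}$ we have $\nu\ge1$ and $T<\nu+H$. Hence on this set $|\hat T-T|\le\delta$ and $T>\mu_{\nu-1}-\frac12>\nu+L$.

Conversely, assume (2.1). Define an $\mathcal A_k$-measurable variable $\mu'_k$ as follows. On $\{T<k\}$ it equals $T$. On $\{T\ge k\}$ it is the point of $[k,k+L]$ nearest to $\hat T$ if $\nu\le k\le\hat T+1$, and it is $k+L$ otherwise.

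The errors $|T\wedge(k+L)-\mu_k'|$ are at most $L$, and they vanish unless $k\in(T-L,T]\cup(\hat T-L,\hat T+1]$. On $\{\nu\le T-L,\ |\hat T-T|\le1\}$ they are at most $|\hat T-T|$. So the sum of their squares is bounded and tends to zero in probability. This gives **A.1**. □

**Lemma 2.2** *If $E_n\in\mathcal A_{n-j}$ for $n\ge j$, then*

$$\sum_{n\ge j}E\big(e^{I_t(j)};\ \{N_t=n\}\cap E_n\big)\le\sum_{n\ge j}P(E_n).\tag{2.2}$$

*Under* **A.1**, *$I_t(j)$ is bounded in probability as $t\to\infty$, for each fixed $j$.*

**Proof** On $\{N=n\}$ we have $e^{I(j)}=1/p(n-j,n)$. Conditioning on $\mathcal A_{n-j}$ gives (2.2).

For the second claim use (2.1) with $L=j+1$ and take $E_n=\{\nu\le n-j,\ |\hat T-n|\le2\}$. The right side of (2.2) is at most $5$, and the probability of $\bigcup_n(\{N=n\}\cap E_n)$ tends to one. □

### 2.3 Reduction to a moving average

**1.** Fix a model. Let $\rho\le\rho'$ be finite stopping times with $a_{\rho'}-a_\rho\le\ell$, where $\ell\ge1$ is $F_\rho$-measurable. Apply the maximal inequality to the supermartingales in **M.2** and optimize over $z$. This gives

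$$P\Big(\sup_{\rho\le t\le\rho'}|m_t-m_\rho|\ge y\sqrt\ell\ \Big|\ F_\rho\Big)\le2\exp\big(-cy\min(y,\sqrt\ell)\big).\tag{2.3}$$

If $g$ is positive, nonincreasing, right-continuous and adapted, then integration by parts gives

$$\Big|\int_\rho^tg_{s-}\,dm_s\Big|\le g_\rho\sup_{\rho\le s\le t}|m_s-m_\rho|.\tag{2.4}$$

Put $x_k=v^{-1}(k)$. Then $1+k\le x_k\le A_{\tau_k}\le x_k+C$ and $x_{k+1}-x_k\le Cx_k^\kappa$. Define
$$\xi_k=x_k^{-\kappa/2}\sup_{\tau_k\le t\le\tau_{k+1}}|m_t-m_{\tau_k}|,\qquad\tilde\xi_k=\xi_k\wedge x_k^{\kappa/2}.$$
By (2.3) and the Borel–Cantelli lemma,

$$E\big(e^{c\tilde\xi_k^2}\mid F_{\tau_k}\big)\le2,\qquad\xi_k=O(\sqrt{\log k})\ \text{a.s.},\qquad\Delta m_t=O(\log A_t)\ \text{a.s.}\tag{2.5}$$

For the last bound, apply (2.3) between the times at which $A$ first reaches consecutive integers. In particular, a.s. $\tilde\xi_k=\xi_k$ for all large $k$.

**2.** Put $M_t=\int_0^tA_{s-}^{-\kappa/2}dm_s$. Let $w(s)=M_{\tau_s}$ for $s\ge0$ and $w(s)=0$ for $s<0$. By (2.4),

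$$\omega_k:=\sup_{0\le u\le1}|w(k+u)-w(k)|\le\xi_k.$$

Call $K\in C^1[0,\infty)$ a *$\lambda$-kernel* if $K(\infty)=0$ and $-e^{\lambda u}K'(u)$ has a finite positive limit as $u\to\infty$. For integers $L\ge0$ define

$$V_{t,L}=-\int_L^\infty K'(u)\big(w(T_t-L)-w(T_t-u)\big)\,du,\qquad V_t=V_{t,0}.$$

This is the integral $\int_0^{T_t-L}K(T_t-s)\,dw(s)$, defined pathwise through integration by parts. Splitting the increments of $w$ at the integers, we get

$$|V_{t,L}|\le C\sum_{L\le j\le N_t}e^{-\lambda j}\omega_{N_t-j}.\tag{2.6}$$

**Lemma 2.3** *In every model, each statistic of the table equals $\pm V_t+o(1)$ a.s. The sign is minus in (a)–(d) and plus in (e). The kernels are*

$$\text{(a), (b): }\ \alpha e^{-\lambda u};\qquad\text{(c): }\ \frac{\alpha(e^{-\lambda u}-e^{-u/2})}{1-\alpha\beta};\qquad\text{(d): }\ \frac{e^{-u/2}}\beta;\qquad\text{(e): }\ e^{-u/2}.$$

The proof is in the appendix. Each of these is a $\lambda$-kernel, and $\sigma^2\int_0^\infty K^2du$ is the variance in the table. So it suffices to prove Theorem 2.1 for $V_t$ with an arbitrary $\lambda$-kernel.

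## 3 Asymptotic normality

**1.** Condition **A.1** controls the contribution of the recent noise.

**Lemma 3.1** *Assume* **A.1**. *Then, in every model and for every $L\ge1$,*
$$V_t-V_{t,L}\xrightarrow{d}N\Big(0,\ \sigma^2\int_0^LK^2du\Big).$$

**Proof** Take $\nu,\hat T$ from Lemma 2.1 with $L+2$ in place of $L$, and put $S=\max(\nu,\hat T-L-1)$. Then $T-S\to L+1$ and $S\to\infty$ in probability. The variable $S$ is $\mathcal A_\nu$-measurable, $S\ge\nu$, and $\mathcal A_k\subset F_{\tau_k}$. Hence $\tau_{S+u}$ is an $\mathbf F$-stopping time for every $u\ge0$.

Fix $h=1/n$. The variables $d_i=w(S+(i+1)h)-w(S+ih)$, $0\le i<(L+2)n$, are martingale differences. The corresponding increments of $\langle M,M\rangle=\int\sigma_s^2A_{s-}^{-\kappa}da_s$ are bounded and tend in probability to $\sigma^2h$. Therefore
$$E(d_i^2\mid F_{\tau_{S+ih}})\to\sigma^2h\quad\text{in }L^1.$$
By (2.3) and (2.4),
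$$E\sup_{0\le u\le h}|w(S+ih+u)-w(S+ih)|^4\le CE\big(h+A_{\tau_S}^{-\kappa}\big)^2=Ch^2+o(1).$$

Now let $n=n_t\to\infty$ slowly enough. Then the sum over $i$ of the $L^1$ errors tends to zero, and so does the sum of the fourth moments. The functional central limit theorem for martingale difference arrays [8, Theorem VIII.3.33] applies. It follows that on $[0,L+2]$ the process $w(S+\cdot)-w(S)$ is uniformly within $o_P(1)$ of a continuous process which converges in law to $\sigma W$, where $W$ is a Wiener process.

Finally,
$$V_t-V_{t,L}=-\int_0^\infty K'(u)\big(w(T)-w(T-(u\wedge L))\big)du.$$
Since $T-S\to L+1$, this converges in law to $\sigma\int_1^{L+1}K(L+1-s)\,dW_s$. □

**2.** The older noise may have been selected by the clock. The information $I_t(j)$ bounds this effect.

**Proof of Theorem 2.1 (i)** The variable $p(n-j,n)$ is $F_{\tau_{n-j}}$-measurable. Hence (2.5) gives

$$E\big(e^{c\tilde\xi_{N-j}^2-I(j)};\ j\le N\big)\le\sum_{n\ge j}E\big(p(n-j,n)\,e^{c\tilde\xi_{n-j}^2}\big)\le2\sum_nP(N=n)=2.$$

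So $\tilde\xi_{N-j}\le C\sqrt{I(j)}+\eta_j$ on $\{j\le N\}$, where $\eta_j\ge0$ and $E\eta_j\le C$ uniformly in $j$ and $t$. The finitely many $k$ with $\xi_k\ne\tilde\xi_k$ contribute $o(1)$ a.s. to (2.6). Thus

$$|V_{t,L}|\le C\sum_{j\ge L}e^{-\lambda j}\sqrt{I_t(j)}+C\sum_{j\ge L}e^{-\lambda j}\eta_j+o(1).$$

By **A.2**, $\lim_L\limsup_tP(|V_{t,L}|>\varepsilon)=0$ for each $\varepsilon>0$. Together with Lemma 3.1 this proves the claim. □

## 4 On noises which destroy normality

### 4.1 Construction of a model

The law of the clock is prescribed, so we cannot let the clock react to a given noise. We start from the clock and build the noise. Call a sequence $(G_k)_{k\ge0}$, defined on the same space as $a$, *admissible* if each $G_k$ is standard normal and independent of $\mathcal A_{k+1}\vee\sigma(G_0,\dots,G_{k-1})$. It may depend on the later behaviour of the clock.

**Lemma 4.1** *For each admissible sequence there is a model, with the bracket, exponential and continuity properties stated in Theorem 2.1 (ii), in which for every $L\ge0$*

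$$V_{t,L}=\sigma\sum_{k\ge0}G_k\int_k^{k+1}K(T_t-s)1_{\{s\le T_t-L\}}\,ds+\Gamma_{t,L}+o(1)\quad\text{a.s.}\tag{4.1}$$

*Here $E\Gamma_{t,L}=0$ and $E\Gamma_{t,L}^2\le\sigma^2\int_L^\infty K^2du$.*

**Proof** Take independent Wiener processes $B^k$, independent of $(a,G)$, and put
$$W^k(u)=B^k(u)+(u\wedge1)(G_k-B^k(1)).$$
Then $W^k$ is a Wiener process independent of $\mathcal H_k=\mathcal A_{k+1}\vee\sigma(W^0,\dots,W^{k-1})$. With $q_t=\int_0^tA_{s-}^{-\kappa}da_s$ define

$$M_t=\sigma\sum_kW^k(q_{t\wedge\tau_{k+1}}-q_{t\wedge\tau_k}),\qquad m_t=\int_0^tA_{s-}^{\kappa/2}dM_s.$$

On $\{\tau_k\le t<\tau_{k+1}\}$ let $F_t$ be generated by $\mathcal H_k$ and by $W^k$ stopped at $q_t-q_{\tau_k}$. Take the usual augmentation of this filtration.

The path of $a$ up to $\tau_{k+1}$ is $F_{\tau_k}$-measurable, so $a$ is predictable. Given $\mathcal H_k$, the process $m-m_{\tau_k}$ on $[\tau_k,\tau_{k+1}]$ has independent centred Gaussian increments and variance $\sigma^2(a-a_{\tau_k})$. Since $\tau_k\to\infty$, this gives the stated properties of $m$, and with them **M.1** and **M.2**.

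The jumps of $a$ are bounded, so $|q_{\tau_{k+u}}-q_{\tau_k}-u|\le Cx_k^{-\kappa}\le C(1+k)^{-\kappa}$ for $0\le u\le1$. The Gaussian tail bound for the modulus of continuity and the Borel–Cantelli lemma give
$$\sup_{0\le u\le1}|w(k+u)-w(k)-\sigma W^k(u)|\to0\quad\text{a.s.}$$
Apply the estimate (2.6) to this difference. It shows that, with an error $o(1)$, we may replace the increments of $w$ on $[k,k+1]$ by those of $\sigma W^k$.

On $[0,1]$ the process $W^k(u)$ is the sum of $uG_k$ and a Brownian bridge independent of $(a,G)$. The linear parts give the sum in (4.1). The bridges give $\Gamma_{t,L}$, which is conditionally centred Gaussian, with variance at most that of the corresponding Wiener integral. □

In both constructions below we have a supply of arbitrarily large bad times. Since $T_t\to\infty$, we can choose bad times $t_i$ and integers $n_1<n_2<\dots$ alternately, starting from any $n_1$, so that

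$$P(\Omega_i)\to1,\qquad\Omega_i=\{n_i+i\le T_{t_i}\le n_{i+1}-i\}.\tag{4.2}$$

The levels $k\in[n_i,n_{i+1})$ will be used against the time $t_i$.

### 4.2 The case where A.1 fails

There are $L$, $\varepsilon>0$ and a residue class $\mathcal K$ modulo $L$ such that

$$\sum_{k\in\mathcal K}E\,\mathrm{Var}\big(T_t\wedge(k+L)\mid\mathcal A_k\big)\ge\varepsilon\tag{4.3}$$

for arbitrarily large $t$. Choose an integer $D\ge1$ with $K'<0$ on $[D-1,\infty)$. Choose $t_i$ and $n_i$ satisfying (4.2) and (4.3), with $n_1=D$. For $k\in\mathcal K\cap[n_i,n_{i+1})$ put

$$\phi_k=\frac1L\Big(E\big(T_{t_i}\wedge(k+L)\mid\mathcal A_k\big)-T_{t_i}\wedge(k+L)\Big),$$

and put $\phi_k=0$ for the other $k$. Then $|\phi_k|\le1$, $\phi_k$ is $\mathcal A_{k+L}$-measurable and $E(\phi_k\mid\mathcal A_k)=0$. Also $\phi_k=0$ on $\{T_{t_i}<k\}$.

Let $U_k$ be uniform on $(0,1)$ and let $G'_k$ be standard normal, all independent of each other and of $a$. For $k\ge D$ put
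$$G_{k-D}=|G'_k|\,\mathrm{sgn}(1+\phi_k-2U_k).$$
This sequence is admissible. Indeed, if $k\notin\mathcal K$, then $G_{k-D}$ is independent of $a$ and of the earlier terms. If $k\in\mathcal K$, then all earlier $\phi_l$ are $\mathcal A_k$-measurable. Given $\mathcal A_k$ and the earlier auxiliary variables, the sign is symmetric. Finally $\mathcal A_{k-D+1}\subset\mathcal A_k$.

Write $T=T_{t_i}$ and $\bar K(u)=\int_{u-1}^uK(y)1_{\{y\ge0\}}dy$. By (4.1), $V_{t_i}=X_i+o(1)$ a.s., where
$$X_i=\sigma\sum_{k\ge D}\bar K(T-k+D)G_{k-D}+\Gamma_{t_i,0}.$$
We have $\sum_k|\bar K(T-k+D)|\le C$ and $E(G_k^2\mid a)=1$. Hence $(X_i)$ is bounded in $L^2$, and

$$EX_i=\sigma\sqrt{2/\pi}\,\sum_kE\big(\bar K(T-k+D)\phi_k\big).\tag{4.4}$$

By (4.2), the terms with $k\notin[n_i,n_{i+1})$ contribute $o(1)$ to (4.4). They also contribute $o(1)$ to (4.3), since the $k$-th term there is at most $L^2P(k\le T<k+L)$.

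Let $c=\min_{[D-1,D+L]}|K'|$. The function
$$x\mapsto\bar K(x-k+D)+c\,(x\wedge(k+L))$$
is nonincreasing on $[k,\infty)$. On the set $\{T\ge k\}\in\mathcal A_k$, its value at $T$ therefore has nonpositive conditional covariance with $T\wedge(k+L)$. For $k\in\mathcal K\cap[n_i,n_{i+1})$ this gives
$$E\big(\bar K(T-k+D)\phi_k\big)\ge\frac cL\,E\,\mathrm{Var}\big(T\wedge(k+L)\mid\mathcal A_k\big).$$
So $\liminf_iEX_i>0$. The sequence $(X_i)$ is uniformly integrable, and hence $V_t$ has no symmetric limit law.

### 4.3 The case where A.1 holds and A.2 fails

Now the dependence lies far in the past and is heavily discounted. Changing signs is not enough. We make the noise large just before the clock does something improbable.

**1.** There is an $\varepsilon>0$ for which we can choose $t_i$ and $n_i$, with $n_1=1$, satisfying (4.2) and

$$P\Big(\sum_{j\ge i}e^{-\lambda j}\sqrt{I_{t_i}(j)}>\varepsilon\Big)>\varepsilon.$$

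Write $N,p,I$ for the objects belonging to $t_i$. For $0\le j\le N$ put
$$J(j)=\log^+\frac{p(N-j+1,N)}{p(N-j,N)},\qquad\Sigma_{i,L}=\sum_{L\le j\le N}e^{-\lambda j}\sqrt{J(j)}.$$
For $1\le L\le j\le N$ we have $I(j)\le I(L-1)+\sum_{l=L}^jJ(l)$. Take square roots and sum. For $i\ge L$ this gives
$$\sum_{j\ge i}e^{-\lambda j}\sqrt{I(j)}\le Ce^{-\lambda i}\sqrt{I(L-1)}+C\Sigma_{i,L}.$$
By Lemma 2.2 the first term on the right tends to zero in probability. Hence there is an $\varepsilon'>0$ such that

$$\liminf_iP(\Sigma_{i,L}>\varepsilon')\ge\varepsilon\quad\text{for every }L\ge1.\tag{4.5}$$

**2.** One noise variable has to serve all the values which $N$ may still take. We combine them with the weights $\pi_j=1/((j+1)(j+2))$, whose sum over $j\ge0$ is one. With $0/0=0$ put

$$\Lambda^i_k=\sum_{j\ge0}\pi_j\,\frac{p_{t_i}(k+1,k+j)}{p_{t_i}(k,k+j)},\qquad k\ge0.$$

This variable is $\mathcal A_{k+1}$-measurable, $E(\Lambda_k^i\mid\mathcal A_k)\le1$, and

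$$\sqrt{J(j)}\le\sqrt{\log^+\Lambda^i_{N-j}}+C(j+1).\tag{4.6}$$

Take independent uniform variables $U_k$, independent of $a$. For $k\in[n_i,n_{i+1})$ define
$$Q_k=\Big[P(\Lambda^i_k>y\mid\mathcal A_k)+U_kP(\Lambda^i_k=y\mid\mathcal A_k)\Big]_{y=\Lambda^i_k},\qquad G_{k-1}=\Phi^{-1}(1-Q_k),$$
where $\Phi$ is the standard normal distribution function. Given $\mathcal A_k$ and $U_1,\dots,U_{k-1}$, the randomized rank $Q_k$ is uniform. The variables $G_0,\dots,G_{k-2}$ are measurable with respect to these data. So $(G_k)$ is admissible.

Markov's inequality gives $Q_k\le1/\Lambda_k^i$, that is, $\Lambda_k^i\le1/(1-\Phi(G_{k-1}))$. Consequently

$$\sqrt{\log^+\Lambda^i_k}\le G_{k-1}^++C,\qquad\text{and}\qquad\Lambda_k^i\le2\ \text{ on }\{G_{k-1}<0\}.\tag{4.7}$$

The second fact shows that the clock does not select large negative values. With sums over $k\in[n_i,n_{i+1})$,

$$\sum_kE\big(G_{k-1}^-;\,N=k+j\big)=\sum_kE\big(G_{k-1}^-\,p(k+1,k+j)\big)\le\frac2{\pi_j}\sum_kE\big(G_{k-1}^-\,p(k,k+j)\big)\le\frac1{\pi_j}.\tag{4.8}$$

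In the first step we used that $G_{k-1}$ is $\mathcal A_{k+1}\vee\sigma(U_k)$-measurable. In the last step we used that it is independent of $\mathcal A_k$ and that $EG_{k-1}^-<\frac12$.

**3.** Let $L$ be large. In (4.1) the coefficient of $G_{N-j-1}$ vanishes for $j<L-1$. It lies in $[0,Ce^{-\lambda j}]$ for $j\ge L-1$, and it is at least $ce^{-\lambda j}$ for $j\ge L$. These constants do not depend on $L$.

The levels $k=N-j<n_i$ are negligible both in (4.1) and in $\Sigma_{i,L}$. Indeed, on $\Omega_i$ they have $j\ge i+n_i-k$. By (4.6) their total contribution on $\Omega_i$ is at most
$$C\sum_{0\le k<n_i}e^{-\lambda(i+n_i-k)/2}\Big(1+|G_{k-1}|+\sqrt{\log^+\Lambda_k^i}\Big),\qquad G_{-1}:=0.$$
The mean of this sum is $O(e^{-\lambda i/2})$.

On $\Omega_i$ all the other levels which occur lie in $[n_i,n_{i+1})$. For them we use (4.6) and (4.7) for the positive parts and (4.8) for the negative parts. We obtain, as $i\to\infty$,

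$$V_{t_i,L}\ge c\,\Sigma_{i,L}-\eta_{i,L}-o_P(1),\qquad\eta_{i,L}\ge0,\quad E\eta_{i,L}\le CL^2e^{-\lambda L}.\tag{4.9}$$

The term $|\Gamma_{t_i,L}|$ is included in $\eta_{i,L}$.

Put $X_{i,L}=V_{t_i}-V_{t_i,L}$. By Lemma 3.1, $E\arctan X_{i,L}\to0$. By the same lemma there is a $B$, independent of $L$, with $\limsup_iP(|X_{i,L}|>B)\le\varepsilon/2$. Let
$$\delta=\min_{|x|\le B}\big(\arctan(x+c\varepsilon')-\arctan x\big)>0.$$
The function $\arctan$ is increasing, bounded and 1-Lipschitz. So (4.5) and (4.9) give
$$\liminf_iE\arctan V_{t_i}\ge\delta\varepsilon/2-CL^2e^{-\lambda L}.$$
The right side is positive for large $L$. Hence $V_t$ has no symmetric limit law. This completes the proof of Theorem 2.1. □

## 5 Applications

**1.** The following test requires no computation of conditional laws.

**Lemma 5.1** *Assume that there are $\mathcal A_k$-measurable variables $f_{t,k}$ such that*
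$$\delta_t=\max_{0\le k\le N_t}\frac{|f_{t,k}-T_t|}{1+T_t-k}\xrightarrow{P}0.$$
*Then* **A.1** *holds, and* **A.2** *holds for every $\lambda>0$.*

**Proof** Define the stopping times $\nu_j=\min\{k:f_k\le k+2j+2\text{ or }k>T\}$. On $\{\delta\le\frac12,\ j\le N\}$ the level $k=N-j$ satisfies the first inequality, and every $k\le N$ which satisfies it has $T-k\le4j+5$. So on this set
$$T-4j-5\le\nu_j\le N-j.$$
Thus $\nu_L$ and $\hat T=f_{\nu_L}$ satisfy (2.1). Next apply (2.2) with $E_n=\{n-4j-5\le\nu_j\le n-j\}$. It gives $E(\sqrt{I(j)};\,\delta\le\frac12)\le3j+6$, and **A.2** follows. □

**Example 5.1 (The classical condition)** Assume that $T_t-b_t\xrightarrow{P}\zeta$, with deterministic $b_t$ and a finite random variable $\zeta$. Take $\mathcal A_k$-measurable $\zeta_k$ with $\zeta_k\to\zeta$ a.s. Then Lemma 5.1 applies with $f_{t,k}=b_t+\zeta_k$. In particular, $a_t=t+o_P(t^\kappa)$ is sufficient.

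**Example 5.2 (Ergodic clocks)** *Let the clock have stationary ergodic increments with $\mu=Ea_1\in(0,\infty)$, and assume* **R**. *Then all five limit theorems hold in every model, in the whole range of the table.*

To prove this, extend $a$ to negative times and apply the ergodic theorem backwards. By stationarity,
$$\sup_{0\le s\le t}\frac{|a_t-a_{t-s}-\mu s|}{s+t^\kappa}\xrightarrow{P}0.$$
Hence $A_t/t\to\mu$ in probability and, uniformly in $k\le N_t$,
$$|A_t-x_k-\mu(t-\tau_k)|=o_P(1)\,(A_t-x_k+A_t^\kappa).$$
By concavity of $v$ we have $A_t^{-\kappa}(A_t-x_k)\le T_t-k$. So Lemma 5.1 applies with $f_{t,k}=v(x_k+\mu(t-\tau_k)^+)$.

No bound on the size of $a_t-\mu t$ is needed. For instance, let the speed of the clock be a stationary two-state Markov chain with values $1$ and $2$, and let $r<\frac12$. In row (b), $T_t$ fluctuates on the scale $t^{1/2-r}$. So $T_t-b_t$ is not even tight for any deterministic $b_t$.

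**2.** We now show that neither condition can be dropped, and that the dependence on $\lambda$ and $\kappa$ is real. We describe clocks through $T$ as a function of $s=v(1+t)$. The clock $a_t=t$ corresponds to $T=s$.

Take integers $d_i\ge2$ and rapidly increasing integers $s_i$. Let $Y_i$ be independent and uniform on $\{s_i+1,\dots,s_i+d_i\}$. Put

$$T^0(s)=\begin{cases}\min(s,Y_i),&s_i\le s\le s_i+d_i,\\ \max(Y_i,\,2s-s_i-2d_i),&s_i+d_i\le s\le s_i+2d_i,\\ s&\text{otherwise.}\end{cases}$$

This continuous clock pauses at the level $Y_i$ and then catches up.

**Example 5.3 (The scale $t^\kappa$ is sharp)** Take $d_i=2$ and $T=T^0$. Then $a_t=t+O(t^\kappa)$. Each $N_t$ takes at most two values, so **A.2** holds by (2.2). At $s=s_i+2$ we have $\mathrm{Var}(T\mid\mathcal A_{s_i})=\frac14$, so **A.1** fails with $L=2$.

**Example 5.4 (A critical gain constant)** *Let $0<r<1$, $\lambda_0>0$ and $h(t)\uparrow\infty$. There is a continuous clock with $|a_t-t|\le t^rh(t)$ for large $t$ such that, under* **R**, *the limit theorem (b) holds in every model if and only if $\alpha\beta>\lambda_0$.*

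Take $\kappa=r$ and $d_i=\lceil\exp(e^{2\lambda_0i})\rceil$. Announce the $i$-th pause by a small mark: on $[Y_i-i-1,Y_i-i]$ add $(4i)^{-1}\sin(\pi(s-Y_i+i+1))$ to $T^0(s)$. Call the result $T$. The bound on $|a_t-t|$ holds if $s_i$ grows fast enough. The $\sigma$-field $\mathcal A_k$ is generated by the variables $Y_l\wedge(k+l+1)$, $l\ge1$.

Let $s_i-i\le s<s_{i+1}-i-1$. Then $\nu=\min\{k:T^0\le k+i\}$ is a stopping time at which $T^0$ is known. Moreover $\nu<T^0-i+1$ and $0\le T-T^0\le1/(4i)$. By Lemma 2.1, **A.1** holds.

For $j\le i-2$, inequality (2.2) with $E_n=\{\nu\le n-j,\ |T^0-n|\le1\}$ gives $Ee^{I(j)}\le3$. For all $j$ it gives $Ee^{I(j)}\le d_i+1$, since $N$ takes at most $d_i$ values. By Jensen's inequality,
$$E\sum_{j\ge L}e^{-\lambda j}\sqrt{I(j)}\le Ce^{-\lambda L}+Ce^{(\lambda_0-\lambda)i}.$$
Thus **A.2** holds if $\lambda>\lambda_0$.

At $s=s_i+d_i$ we have $N=Y_i$ and $I(i+1)=\log(s_i+d_i-Y_i+1)$. This is at least $\log(d_i/2)$ with probability at least $\frac12$. Thus **A.2** fails if $\lambda\le\lambda_0$.

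So an arbitrarily accurate forecast, made arbitrarily far ahead, does not by itself guarantee normality.

**Example 5.5 (Averaging can destroy normality)** Take $\kappa=1$ and $d_i=2$. Put a mark of the same shape on $[Y_i-2,Y_i-1]$, with an amplitude so small that $T$ stays nondecreasing and $a$ changes by at most $1$. Each $a_t$ takes at most two values, so **A.2** holds for all $\kappa$ and $\lambda$. For $\kappa=1$ condition **A.1** fails, because $\mathrm{Var}(T\mid\mathcal A_{s_i-1})=\frac14$ at $s=s_i+2$.

Now view the same clock with an exponent $\kappa<1$, and forecast it by its unmarked value. The error tends to zero. The unmarked value depends on $Y_i$ only if $A_t\ge e^{s_i+1}$, whereas $Y_i$ is known when $A$ reaches $e^{s_i}$. Since $v(e^{s_i+1})-v(e^{s_i})\to\infty$, condition **A.1** holds.

Hence, under **R**, there is a model in which (b) is asymptotically normal for all $r<1$ and $\alpha>0$, while the average (d) has no centred normal limit for any $r\in(\frac12,1)$ and $\alpha>0$. One model serves all these parameters, since the kernel in (d) does not depend on them.

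## References

[1] D.J. Aldous, Weak convergence of randomly indexed sequences of random variables, Math. Proc. Cambridge Philos. Soc., 83 (1978), 117–126.

[2] S. An and X. Huo, When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold, arXiv:2604.23498 (2026).

[3] F.J. Anscombe, Large-sample theory of sequential estimation, Proc. Cambridge Philos. Soc., 48 (1952), 600–607.

[4] A.R. Asadi, E. Abbe and S. Verdú, Chaining mutual information and tightening generalization bounds, Advances in Neural Information Processing Systems, 31 (2018).

[5] M. Beiglböck, M. Eder, C. Elgert and U. Schmock, Geometry of distribution-constrained optimal stopping problems, Probab. Theory Related Fields, 172 (2018), 71–101.

[6] J.R. Blum, D.L. Hanson and J.I. Rosenblatt, On the central limit theorem for the sum of a random number of independent random variables, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1 (1963), 389–393.

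[7] P. Hall and C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.

[8] J. Jacod and A.N. Shiryaev, Limit Theorems for Stochastic Processes, Springer, 1987.

[9] R.Sh. Liptser and A.N. Shiryaev, Theory of Martingales, Kluwer, 1989.

[10] N. Lazrieva, T. Sharia and T. Toronjadze, Semimartingale stochastic approximation procedure and recursive estimation, J. Math. Sci., 153 (2008), 211–261.

[11] A.V. Melnikov and E. Valkeila, A new look on the method of stochastic approximation, preprint, 1997.

[12] B.T. Polyak and A.B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM J. Control Optim., 30 (1992), 838–855.

[13] A. Rényi, On the central limit theorem for the sum of a random number of independent random variables, Acta Math. Acad. Sci. Hungar., 11 (1960), 97–102.

[14] D. Russo and J. Zou, How much does your data exploration overfit? Controlling bias via information usage, IEEE Trans. Inform. Theory, 66 (2020), 302–323.

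## A On the linearization of the procedures

We prove Lemma 2.3. All estimates hold almost surely as $t\to\infty$, with random constants. For the stochastic calculus see [8] or [9]. We may take $x^\star=0$, since the shift changes $\bar\theta_t-x^\star$ only by $O(1/A_t)$. In steps 1 and 2 we use $\kappa=r$ and the value of $\lambda$ from row (a) or (b).

**1. A bound for the error.** Write $R(\theta_{s-})=g_s\theta_{s-}$ with $g_s\in[\underline\beta,\overline\beta]$, and $g_s=\beta$ if $\theta_{s-}=0$. On $[\tau_k,\tau_{k+1}]$ put $n_t=\int_{\tau_k}^t\gamma_s\,dm_s$. By (2.4), $|n_t|\le\alpha x_k^{-r/2}\xi_k$. The process $y=\theta+n$ satisfies
$$dy=-\gamma g\,(y_--n_-)\,da.$$
For large $k$ we have $\gamma g\Delta a<1$. Then $y_t$ is a convex combination of $\theta_{\tau_k}$ and of the values $n_{s-}$. The weight of $\theta_{\tau_k}$ is the stochastic exponent of $-\int_{\tau_k}^t\gamma g\,da$. Since $\gamma\,da\ge\alpha\,dT$, we get

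$$|\theta_t|\le|\theta_{\tau_k}|\exp\Big(-\alpha\int_{\tau_k}^tg_s\,dT_s\Big)+2\alpha x_k^{-r/2}\xi_k.\tag{A.1}$$

The last term tends to zero by (2.5), and $T_{\tau_{k+1}}-T_{\tau_k}\to1$. Hence $\theta_t\to0$, and so $g_t\to\beta$.

Put $u_k=x_k^{r/2}|\theta_{\tau_k}|$. The ratio $(x_{k+1}/x_k)^{r/2}$ equals $e^{1/2}$ if $r=1$ and tends to $1$ if $r<1$. So (A.1) gives $u_{k+1}\le(e^{-\lambda}+o(1))u_k+C\xi_k$. By (2.5) we conclude that

$$Z_t:=A_t^{r/2}\theta_t=O(\log A_t),\qquad\Delta\theta_t=O(A_t^{-r}\log A_t).$$

With **R** this yields

$$R(\theta_{t-})=\beta\theta_t+O(A_t^{-r}\log^2A_t).\tag{A.2}$$

**2. Rows (a) and (b).** Integration by parts gives $dZ=A_-^{r/2}d\theta+\theta\,d(A^{r/2})$. The jumps of $A$ are bounded, so
$$\frac{dA}{dT}=A^r\big(1+O(A^{-1})\big),\qquad\frac{d(A^{r/2})}{dT}=\frac r2A^{3r/2-1}\big(1+O(A^{-1})\big).$$
Using (A.2) we obtain

$$dZ=-\alpha\,dM-b\,dT,\qquad b_t=\Big(\alpha\beta-\frac r2A_t^{r-1}\Big)Z_t+o(1)=\lambda Z_t+o(1).$$

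Put $z(s)=Z_{\tau_s}$. Change variables in the last integral and use $T_{\tau_s}-s=O(A_{\tau_s}^{-r})$. This gives
$$z(s)=z(0)-\alpha w(s)-\int_0^s\big(\lambda z(u)+e_1(u)\big)du+e_2(s),$$
where $e_1$ and $e_2$ are bounded and tend to zero. Solving this linear equation, we find
$$z(s)=-\alpha\int_0^\infty\lambda e^{-\lambda u}\big(w(s)-w(s-u)\big)du+o(1).$$
A locally square integrable martingale is constant on the intervals where its predictable bracket is constant. Hence $Z_t=z(T_t)$, which proves the claim for (a) and (b).

**3. Row (e).** Take $\kappa=1$ and $Y=A^{-1/2}m$. Since $|m_t|\le\sum_{k\le N_t}e^{k/2}\xi_k$, we have $Y_t=O(\log A_t)$. Moreover
$$dY=dM+m\,d(A^{-1/2})=dM-\big(Y/2+o(1)\big)dT.$$
The argument of step 2 now applies with $\lambda=\frac12$.

**4. Rows (c) and (d).** Let $r>\frac12$. Integrate $A_-^r$ against both sides of (1.1). By (A.2) and integration by parts,

$$A_t^r\theta_t-\int_0^t\theta_s\,d(A_s^r)=-\alpha\beta A_t\bar\theta_t-\alpha m_t+o(A_t^{1/2}).$$

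If $r<1$, the left side is $O(A_t^{r/2}\log A_t)$, and so
$$A_t^{1/2}\bar\theta_t=-Y_t/\beta+o(1).$$
If $r=1$, the left side equals $A_t(\theta_t-\bar\theta_t)$, and so
$$(1-\alpha\beta)A_t^{1/2}\bar\theta_t=Z_t+\alpha Y_t+o(1).$$
Steps 2 and 3 give the stated kernels. □
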